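\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{A Short Proof of the Learning Guarantee for\\ Conditionally Strongly Log-Concave Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Guth, Lempereur, Bruna and Mallat states that score matching in a conditionally strongly log-concave exponential family returns a model that stays log-concave and has a small Kullback--Leibler error. Its proof combines matrix concentration with a PAC-Bayesian bound on the smallest eigenvalue of an empirical covariance. We give a short proof that uses neither. The smallest eigenvalue is controlled by one Gaussian integral, and it is separated from the noise by symmetry of the sample. The printed statement needs two corrections: the condition $n>m$ must be replaced by the sample size that the original proof uses, and the failure probability decays like $e^{-cn}$, not $e^{-cn\log n}$. We show by counterexamples that both are necessary. With these corrections we prove all conclusions of the theorem under its own hypotheses, with explicit constants and without its restriction on the accuracy parameter.
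\end{abstract}

\section{Introduction}

Score matching fits an energy-based model without computing normalizing constants. It minimizes a Fisher divergence, which controls the Kullback--Leibler (KL) divergence when the fitted energy is strongly convex. \citet{guth} exploit this by writing a distribution as a product of conditionally strongly log-concave (CSLC) factors, each learned in an exponential family with $m$ parameters from $n$ samples. Their Theorem~2.1, restated with one more conclusion as Theorem~E.3, bounds the loss of convexity, the Fisher risk and the KL error of each factor. This note gives a short proof of that theorem, after correcting the two points where its statement is false.

\paragraph{Guarantees for score matching.}
The estimator is due to \citet{hyvarinen}. \citet{sriperumbudur} obtain rates in kernel exponential families. \citet{koehler} relate its efficiency to functional inequalities, and \citet{pabbaraju} apply this to polynomial families. For such families, \citet{smedira} prove finite-sample recovery bounds for a constrained estimator in the well-specified case. The theorem considered here concerns the unconstrained estimator in a misspecified model, and it includes bounds in expectation. We know of no proof of it besides the original one.

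\paragraph{Lower tails of empirical covariances.}
The estimator inverts an empirical covariance $\hat H$, so bounds in expectation call for negative moments of its smallest eigenvalue. High-probability bounds such as those of \citet{koltchinskii} and \citet{oliveira} do not provide these moments. \citet[Theorem~4 and Remark~5]{mourtada} obtains them under a small-ball condition, by a PAC-Bayesian argument with non-Gaussian smoothing. This is the closest earlier work to our proof. \citet{guth} quote this result and a covariance concentration theorem. They then combine the two through three further lemmas, to control $\hat H^{-1}-H^{-1}$, the fourth moment of $\hat H^{-1}$, and the tails of the estimator.

\paragraph{A weighted Gaussian integral.}
We never compare $\hat H^{-1}$ with $H^{-1}$, and we prove the lower tail directly. For a sum $W$ of independent positive matrices, a small-ball condition gives
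\[
\E\big[\|u\|^{2k}e^{-u\T Wu}\big]\le a^k\qquad\text{for all }u\in\R^m,
\]
with $k$ proportional to $n$. We integrate this inequality against a Gaussian in $u$. The weight $\|u\|^{2k}$ detects the smallest eigenvalue of $W$ with power $k$, while the other eigenvalues only cost a determinant. Markov's inequality then gives the tail bound.

Section~\ref{sec:main} sets up the problem and states the theorem. Section~\ref{sec:compare} compares it with the printed statement. This note contributes:
\begin{itemize}
\item A proof of the corrected theorem that includes the smallest-eigenvalue bound. It quotes two general inequalities: a log-Sobolev inequality and Hoeffding's inequality for vectors.
\item Examples with at most three parameters showing that the corrections cannot be avoided.
\end{itemize}

\section{Learning CSLC Exponential Models}
\label{sec:main}

Section~\ref{sec:setup} writes score matching as a linear system, Section~\ref{sec:lsi} recalls how it controls the KL divergence, and Section~\ref{sec:thm} gives the risk bounds. They are proved in Appendix~\ref{app:main}.

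\subsection{Score Matching as a Linear System}
\label{sec:setup}

Let $(x,\bar x)\sim p$ with $\bar x\in\R^d$. All derivatives are taken in $\bar x$. The model is $p_\theta(\bar x|x)\propto e^{-\theta\T\Phi(x,\bar x)}$ with $\theta\in\R^m$. We omit the bars that \citet{guth} put on $\theta$, $\Phi$ and $\alpha$. Write
\[
X=\nabla\Phi\in\R^{m\times d},\qquad Y=\Delta\Phi\in\R^m,\qquad H=\E[XX\T],\qquad g=\E[Y],
\]
and $\|u\|_H^2=u\T Hu$. For $\alpha\in\R$, let $\Theta_\alpha$ be the set of $\theta$ such that $\nabla^2(\theta\T\Phi)\succeq\alpha\,\Id$ everywhere.

We work under the regularity implicit in the original paper: $\Phi(x,\cdot)$ is $C^2$, and $p$ has finite conditional Fisher information, meaning that $\sqrt{p(\cdot|x)}\in W^{1,2}(\R^d)$ and $\E\|\nabla\log p(\bar x|x)\|^2<\infty$. By integration by parts, the score matching risk equals $\frac12\theta\T H\theta-\theta\T g$ up to a constant. When $H$ is invertible, it is therefore
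\begin{equation}
\label{eq:risk}
\ell(\theta):=\tfrac12\E\|\nabla\log p(\bar x|x)+X\T\theta\|^2=\ell^\star+\tfrac12\|\theta-\theta^\star\|_H^2,
\end{equation}
where $\theta^\star=H^{-1}g$ and $\ell^\star=\ell(\theta^\star)$. Given $n$ independent samples, the empirical minimizer $\hat\theta$ solves
\[
\hat H\hat\theta=\hat g,\qquad \hat H=\frac1n\sum_{i=1}^nX_iX_i\T,\qquad \hat g=\frac1n\sum_{i=1}^nY_i .
\]
The noise in this system is the centered vector $\xi=Y-XX\T\theta^\star$. We set $\sigma^2=\E\|\xi\|^2$ and $b=\operatorname{ess\,sup}\|\xi\|$. Both depend only on the law of $(\nabla\Phi,\Delta\Phi)$.

\subsection{From Fisher to KL Divergence}
\label{sec:lsi}

The learning error is $\epsilon^L(\theta)=\E_x\,\KL(p(\cdot|x)\,\|\,p_\theta(\cdot|x))$, taken to be infinite if $p_\theta$ cannot be normalized. We use the inequality of \citet{bakry} in the form given by \citet[Corollary~1.4 of the arXiv version]{bolley}. Let $e^{-V}$ be a probability density on $\R^d$ with $V\in C^2$ and $\nabla^2V\succeq\rho\,\Id$ for some $\rho>0$. For every $s>0$ and every density $q$ such that $\sqrt q$ is $C^1$ with compact support,
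\begin{equation}
\label{eq:lsi}
\KL(q\,\|\,e^{-V})\le d\,(s-1-\log s)+\frac1{2\rho}\int\|\nabla V+s\nabla\log q\|^2\,q .
\end{equation}
This extends to compactly supported $\sqrt q\in W^{1,2}$ by mollifying $\sqrt q$, since the right side converges and the left side is lower semicontinuous. The classical inequality, used by \citet{guth}, is the case $s=1$.

\subsection{Excess Risk Bounds}
\label{sec:thm}

The hypotheses below are those of \citet{guth}, with their Assumptions~E.2 and~E.3 written out.

\begin{theorem}[Convexity, Fisher risk and KL error]
\label{thm:main}
Suppose that:
\begin{enumerate}[label=(\roman*)]
\item $\theta^\star\in\Theta_\alpha$ with $\alpha>0$;
\item $H\succeq\eta\,\Id$ with $\eta>0$;
\item $\|X\|_F^2\le K_X^2\E\|X\|_F^2<\infty$ and $\|Y\|^2\le K_Y^2\E\|Y\|^2<\infty$ almost surely, each $\nabla\Phi_j(x,\cdot)$ is $M$-Lipschitz, and there are $C\ge1$ and $\nu\in(0,1]$ such that
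\begin{equation}
\label{eq:smallball}
\P\big(\|X\T u\|\le r\|u\|_H\big)\le(Cr)^\nu\qquad\text{for all }u\ne0,\ r>0 .
\end{equation}
\end{enumerate}
Let $L=72e^2\,2^{6/\nu}C^6/\nu^2$. If $\nu n\ge\max(6m,24)$, then $\hat H$ is almost surely invertible, and
\begin{align}
\label{eq:alpha}
\hat\theta\in\Theta_{\hat\alpha}\quad\text{with}\quad\E\hat\alpha&\ge\alpha-6LM\sigma\,\eta^{-1}\sqrt{m/n},\\
\label{eq:fisher}
\E\,\ell(\hat\theta)&\le\ell^\star+18L^2\sigma^2\,\eta^{-1}/n,\\
\label{eq:kl}
\P\Big(\epsilon^L(\hat\theta)\le\frac{\ell^\star}{\alpha}(1+t)\Big)&\ge1-3e^{-c_tn}\qquad\text{for every }t\ge0 .
\end{align}
The rate satisfies $c_t\ge c_0>0$. It is given by
\[
c_t=\min\Big\{\frac\nu6,\frac{\eta\,r_t^2}{2e^2L^2b^2}\Big\},\qquad
r_t=\min\Big\{\sqrt{\frac{(t+\delta)\ell^\star}2},\ \frac{t+\delta}{1+t}\cdot\frac{\alpha\sqrt\eta}{2M\sqrt m}\Big\},\qquad
\delta=\frac{\ell^\star}{2\ell^\star+2\|\theta^\star\|_H^2}.
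\]
\end{theorem}

All three conclusions come from bounding $\|\hat\theta-\theta^\star\|_H$ by an average of the noise divided by a smallest eigenvalue. The parameter $s$ in \eqref{eq:lsi} serves only to keep $c_t$ away from zero as $t\to0$. With $s=1$, the same proof gives \eqref{eq:kl} with $\delta$ replaced by $0$.

Several ingredients are borrowed. The eigenvalue bound, Lemma~\ref{lem:tail}, is the theorem of \citet{mourtada} up to constants. The truncation and the Laplace transform estimate that open its proof also follow that paper. Integrating an exponential bound against a Gaussian to produce a determinant is the method of mixtures, used for instance by \citet{abbasi}. What we add is the weight $\|u\|^{2k}$, which makes the PAC-Bayesian step unnecessary. Averaging over subsamples goes back to \citet{hoeffding}, and \citet{rosasco} use exchangeability to avoid matrix concentration in ridge regression.

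\section{Comparison with the Original Statement}
\label{sec:compare}

\citet{guth} state three bounds for $n>m$, with constants that depend on moment and regularity properties of $\Phi$. We go through them and through the condition on $n$.

\paragraph{Convexity.}
Their bound $\E\hat\alpha\ge\alpha-O(\eta^{-1}\sqrt{m/n})$ is \eqref{eq:alpha}. The moment that enters the constant is $\sigma$. Proposition~\ref{prop:examples}(c) shows that bounds on $\|X\|_F$ and $\|Y\|$ alone cannot replace it.

\paragraph{Fisher risk.}
Their excess risk is $O(\kappa\,\eta^{-1}m/n)$, where $\kappa$ is the condition number of $H$. This follows from \eqref{eq:fisher}. Indeed $\E\|X\T\theta^\star\|^2=g\T H^{-1}g$, so
\[
\sigma\le(\E\|Y\|^2)^{1/2}+K_X\big(\Tr H\cdot g\T H^{-1}g\big)^{1/2}\le2K_X\big(\kappa\,m\,\E\|Y\|^2\big)^{1/2}.
\]

\paragraph{KL error.}
They bound the probability that the event in \eqref{eq:kl} fails by $\exp\{-O(n\log(tn/\sqrt m))\}$, for $t\ll\sqrt m\,\ell^\star$. We do not prove this rate of decay, because it is false by Proposition~\ref{prop:examples}(a). The logarithm arises in the proof of their Lemma~E.4, which takes $\|\hat g-g\|$ to be $O(n^{-1/2})$ almost surely, although the hypotheses give this only in mean square. Our exponent is linear in $n$, which is the best possible order, and it holds uniformly over all $t\ge0$.

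\paragraph{Sample size.}
The condition $n>m$ is insufficient by Proposition~\ref{prop:examples}(b). The original proof uses $\nu n\ge6m$ in its Theorem~E.2 and $\nu n>24$ in its Lemma~E.3. Theorem~\ref{thm:main} covers this whole range.

\begin{proposition}[Necessity of the corrections]
\label{prop:examples}
There are models satisfying (i)--(iii) with the following properties.
\begin{enumerate}[label=(\alph*)]
\item A model with $m=1$ in which, for each $t\ge0$, there is $c_t'<\infty$ such that for all $n$,
\[
\P\big(\epsilon^L(\hat\theta)>(1+t)\ell^\star/\alpha\big)\ge e^{-c_t'n}.
\]
\item For each odd $n\ge3$, a model with $m=2$ and $\nu=1/(n+1)$ in which $\E\,\ell(\hat\theta)=\infty$, and $\E\hat\alpha=-\infty$ whenever $\hat\theta\in\Theta_{\hat\alpha}$.
\item A family with $m=3$, fixed $C,\nu,M$, and $\|X\|_F^2,\|Y\|^2\in[1,3]$, along which $\eta\to0$ and $\sigma\to\infty$, and the largest admissible $\hat\alpha$ satisfies $\lim_{n\to\infty}\sqrt n\,(\alpha-\E\hat\alpha)\asymp\sigma/\eta$.
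\end{enumerate}
\end{proposition}

The examples are constructed in Appendix~\ref{app:examples}. They play no role in the proof of Theorem~\ref{thm:main}.

\section{Discussion}

The learning guarantee for CSLC models needs only a lower bound on the empirical covariance, and a Gaussian integral supplies it. The proof also shows where each hypothesis acts. The bounds in expectation use the small-ball condition and the variance of the noise. Boundedness of $X$ and $Y$ enters only in \eqref{eq:kl}.

The order in $n$ of the exponent in \eqref{eq:kl} is optimal. We make no such claim for the dependence of $c_t$ on $m$, $\alpha$, $\eta$ and $\ell^\star$, or for the dependence of $L$ on $\nu$. The hypotheses, here as in the original paper, force each conditional of $p$ to have compact support. A version for unbounded features, with a suitable tail bound for the noise in place of Hoeffding's inequality, would be closer to the physical fields that motivate these models.

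\begin{thebibliography}{99}
\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi}
Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.

\bibitem[Bakry and \'Emery(1985)]{bakry}
D.~Bakry and M.~\'Emery. Diffusions hypercontractives. \emph{S\'eminaire de Probabilit\'es XIX}, 1985.

\bibitem[Bolley et~al.(2018)]{bolley}
F.~Bolley, I.~Gentil and A.~Guillin. Dimensional improvements of the logarithmic Sobolev, Talagrand and Brascamp--Lieb inequalities. \emph{Ann. Probab.} 46, 2018. arXiv:1507.01086.

\bibitem[Guth et~al.(2023)]{guth}
F.~Guth, E.~Lempereur, J.~Bruna and S.~Mallat. Conditionally strongly log-concave generative models. \emph{ICML}, 2023. arXiv:2306.00181.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.

\bibitem[Hyv\"arinen(2005)]{hyvarinen}
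A.~Hyv\"arinen. Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} 6, 2005.

\bibitem[Koehler et~al.(2023)]{koehler}
F.~Koehler, A.~Heckett and A.~Risteski. Statistical efficiency of score matching: the view from isoperimetry. \emph{ICLR}, 2023.

\bibitem[Koltchinskii and Mendelson(2015)]{koltchinskii}
V.~Koltchinskii and S.~Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.}, 2015. arXiv:1312.3580.

\bibitem[Mourtada(2022)]{mourtada}
J.~Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.} 50, 2022. Numbering as in arXiv:1912.10754.

\bibitem[Mourtada and Rosasco(2022)]{rosasco}
J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

\bibitem[Oliveira(2016)]{oliveira}
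R.~I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} 166, 2016. arXiv:1312.2903.

\bibitem[Pabbaraju et~al.(2023)]{pabbaraju}
C.~Pabbaraju, D.~Rohatgi, A.~Sevekari, H.~Lee, A.~Moitra and A.~Risteski. Provable benefits of score matching. arXiv:2306.01993, 2023.

\bibitem[Pinelis(1994)]{pinelis}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.

\bibitem[Smedira et~al.(2026)]{smedira}
D.~Smedira, A.~Jayakumar, S.~Misra, M.~Vuffray and A.~Y. Lokhov. Finite sample bounds for learning with score matching. arXiv:2605.14168, 2026.

\bibitem[Sriperumbudur et~al.(2017)]{sriperumbudur}
B.~Sriperumbudur, K.~Fukumizu, A.~Gretton, A.~Hyv\"arinen and R.~Kumar. Density estimation in infinite dimensional exponential families. \emph{J. Mach. Learn. Res.} 18, 2017.
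\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We need one lemma, which is proved after the theorem.

\begin{lemma}[Smallest eigenvalue]
\label{lem:tail}
Let $A_1,\dots,A_N$ be i.i.d.\ positive semidefinite $m\times m$ matrices with $\E A_1=\Id$, such that $\P(u\T A_1u\le r^2)\le(Cr)^\nu$ for all unit vectors $u$ and all $r>0$. If $\nu N\ge3m$, then
\[
\P\Big(\lambda_{\min}\Big(\frac1N\sum_{i=1}^NA_i\Big)\le\lambda\Big)\le(L\lambda)^{\nu N/6}\qquad\text{for all }\lambda>0 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:smallball}, the lemma applies to $A_i=H^{-1/2}X_iX_i\T H^{-1/2}$. In particular $\Lambda=\lambda_{\min}(\frac1n\sum_iA_i)$ is almost surely positive, so $\hat H$ is invertible. Let $\bar\xi=\frac1n\sum_i\xi_i$. Since $\hat H(\hat\theta-\theta^\star)=\bar\xi$,
\begin{equation}
\label{eq:ratio}
D:=\|\hat\theta-\theta^\star\|_H\le\frac{\|\bar\xi\|}{\sqrt\eta\,\Lambda}.
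\end{equation}
Moreover $\|\nabla^2(u\T\Phi)\|\le M\sum_j|u_j|\le M\sqrt{m/\eta}\,\|u\|_H$ for every $u$. Hence
\begin{equation}
\label{eq:hatalpha}
\hat\theta\in\Theta_{\hat\alpha}\qquad\text{with}\qquad\hat\alpha:=\alpha-M\sqrt{m/\eta}\,D .
\end{equation}

\emph{Bounds in expectation.}
Let $h=\lfloor n/3\rfloor$, which is at least $n/4$ because $n\ge24$. Let $\xi'$ be the mean of $\xi_1,\dots,\xi_h$. Let $\Lambda'$ be the smallest eigenvalue of the mean of the last $N=n-h$ matrices $A_i$. Then $\xi'$ and $\Lambda'$ are independent, $\E\|\xi'\|^2\le4\sigma^2/n$, and $\Lambda\ge\frac23\Lambda'$. As $\nu N\ge\max(4m,16)$, the lemma gives $\P(\Lambda'^{-2}\ge L^2y)\le y^{-4/3}$ for $y\ge1$. Integrating, $\E\Lambda'^{-2}\le4L^2$.

The vector $\bar\xi$ is the average of the means of all subsamples of size $h$, and $\Lambda$ is a symmetric function of the sample. Convexity of $\|\cdot\|^2$ therefore gives $\E[\|\bar\xi\|^2\Lambda^{-2}]\le\E[\|\xi'\|^2\Lambda^{-2}]$. With \eqref{eq:ratio},
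\begin{equation}
\label{eq:D2}
\E D^2\le\frac9{4\eta}\,\E\|\xi'\|^2\;\E\Lambda'^{-2}\le\frac{36L^2\sigma^2}{\eta\,n}.
\end{equation}
Now \eqref{eq:alpha} follows from \eqref{eq:hatalpha}, and \eqref{eq:fisher} follows from \eqref{eq:risk}.

\emph{Bound in probability.}
By (iii), $b$ is finite. Hoeffding's inequality for independent centered Euclidean vectors of norm at most $b$ \citep[Theorem~3.5]{pinelis} states that $\P(\|\bar\xi\|>y)\le2e^{-ny^2/(2b^2)}$. By \eqref{eq:ratio} and the lemma,
\[
\P(D>r_t)\le\P\Big(\Lambda\le\frac1{eL}\Big)+\P\Big(\|\bar\xi\|>\frac{\sqrt\eta\,r_t}{eL}\Big)\le3e^{-c_tn}.
\]
It remains to bound $\epsilon^L(\hat\theta)$ when $D\le r_t$. In that case, with $\beta=1+(t-\delta)/2>0$, the definition of $r_t$ gives
\begin{equation}
\label{eq:good}
\hat\alpha\ge\frac{\beta\alpha}{1+t}\qquad\text{and}\qquad(1-\delta)\ell^\star+D^2\le\beta\ell^\star .
\end{equation}
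Almost every $p(\cdot|x)$ has compact support, because $X$ is almost surely bounded while $\|X\T\theta^\star\|\to\infty$ as $\|\bar x\|\to\infty$, by (i). We may thus apply \eqref{eq:lsi} to $q=p(\cdot|x)$ and $e^{-V}=p_{\hat\theta}(\cdot|x)$, with $\rho=\hat\alpha$ and $s=1-\delta$. Since $\delta\le\frac12$, we have $s-1-\log s\le\delta^2$. Also $G:=\|\theta^\star\|_H^2=g\T\theta^\star=\E\,\Delta(\Phi\T\theta^\star)\ge\alpha d\ge\hat\alpha d$. Averaging over $x$ and using \eqref{eq:risk},
\begin{align*}
\hat\alpha\,\epsilon^L(\hat\theta)&\le\delta^2G+s^2\ell(\hat\theta/s)
=\delta^2G+s^2\ell^\star+\tfrac12\|\hat\theta-s\theta^\star\|_H^2\\
&\le(1-\delta)^2\ell^\star+2\delta^2G+D^2\le(1-\delta)\ell^\star+D^2,
\end{align*}
where the last step uses $\delta(\ell^\star+2G)\le\ell^\star$. With \eqref{eq:good}, this proves \eqref{eq:kl}.

Finally, $r_t$ increases with $t$, and $r_0>0$ because $\ell^\star>0$. Indeed \eqref{eq:lsi} with $s=1$ gives $\ell^\star\ge\alpha\,\epsilon^L(\theta^\star)$, which is positive since $p_{\theta^\star}(\cdot|x)$ has full support and $p(\cdot|x)$ does not.
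\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Put $\gamma=\nu/3$, $k=\gamma N\ge m$ and $a=2^{1/\gamma}C^3$, so that $L=8e^2a^2/\gamma^2$. Since $L\ge1$, we may assume $\lambda\le1$.

Let $B_i=A_i/\max(1,\Tr A_i/m)$. Then $B_i\preceq A_i$ and $\Tr B_i\le m$. For a unit vector $u$ and $0<r\le1$,
\[
\P(u\T B_iu\le r^3)\le\P(\Tr A_i>m/r)+\P(u\T A_iu\le r^2)\le r+(Cr)^\nu\le(ar^3)^\gamma .
\]
The resulting bound is trivial for $r>1$. Hence, for every $u\ne0$,
\[
\E e^{-u\T B_iu}=\int_0^\infty e^{-y}\,\P(u\T B_iu\le y)\,dy\le\Gamma(1+\gamma)\Big(\frac a{\|u\|^2}\Big)^\gamma\le\Big(\frac a{\|u\|^2}\Big)^\gamma .
\]
By independence, $W=\sum_iB_i$ satisfies $\E[\|u\|^{2k}e^{-u\T Wu}]\le a^k$. With $\tau=N\lambda$, the Gaussian average
\[
I=\Big(\frac\tau\pi\Big)^{m/2}\int_{\R^m}\|u\|^{2k}e^{-u\T Wu}\,e^{-\tau\|u\|^2}\,du
\]
therefore satisfies $\E I\le a^k$. The change of variables $u=(2W+2\tau\Id)^{-1/2}z$ gives
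\[
I=\det(\Id+W/\tau)^{-1/2}\;\E_z\big\|(2W+2\tau\Id)^{-1/2}z\big\|^{2k},\qquad z\sim\mathcal N(0,\Id).
\]
Since $\Tr W\le Nm$, the inequality of arithmetic and geometric means bounds the determinant by $(1+1/\lambda)^m\le(2/\lambda)^k$. On the event in the lemma, $W$ has an eigenvalue at most $\tau$. Keeping only the corresponding coordinate of $z$ bounds the second factor below by $(4\tau)^{-k}\E|z_1|^{2k}$. Stirling's bound $\Gamma(y)\ge\sqrt{2\pi}\,y^{y-1/2}e^{-y}$ and $k\ge1$ give
\[
\E|z_1|^{2k}=\frac{2^k\,\Gamma(k+\frac12)}{\sqrt\pi}\ge\sqrt{\frac2e}\Big(\frac{2k+1}e\Big)^k\ge\Big(\frac{2k}e\Big)^k .
\]
On that event we thus have
\[
I\ge\Big(\frac\lambda2\Big)^{k/2}\Big(\frac\gamma{2e\lambda}\Big)^k=a^k(L\lambda)^{-k/2}.
\]
By Markov's inequality, its probability is at most $(L\lambda)^{k/2}=(L\lambda)^{\nu N/6}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:examples}}
\label{app:examples}

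Let $f(w)=\cos^2(\pi w/2)$ on $[-1,1]$, and $f=0$ elsewhere. This density is bounded by $1$, has variance $v<1/2$, and has finite Fisher information. In all three examples, $X$ and $Y$ are almost surely bounded and $M=1$.

To check \eqref{eq:smallball}, we use the following fact. If a random variable $w\in[-1,1]$ gives mass $O(l^\mu)$ to every interval of length $l$, then, uniformly in $a=(a_0,a_1)\ne0$,
\begin{equation}
\label{eq:affine}
\P\big(|a_0+a_1w|\le r\|a\|\big)=O(r^\mu).
\end{equation}
Indeed, for $r<1/3$ the event is empty if $|a_0|>2|a_1|$. Otherwise it confines $w$ to an interval of length at most $2\sqrt5\,r$.

\begin{proof}[Proof of (a)]
Take $\bar x\sim f$ and $\Phi=\bar x^2/2$, with no conditioning variable. Then $X=\bar x$, $Y=1$, $H=v$ and $\theta^\star=\alpha=1/v$, and \eqref{eq:smallball} holds with $\nu=1$. We have
\[
\hat\theta=\frac n{\sum_i\bar x_i^2},\qquad\epsilon^L(\theta)=\frac{v\theta-\log\theta}2+\text{constant}.
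\]
Given $t$, choose $r\in(0,1)$ such that $\epsilon^L(\theta)>(1+t)\ell^\star/\alpha$ for all $\theta\ge r^{-2}$. With probability $(\int_{-r}^rf)^n$, all samples lie in $[-r,r]$, and then $\hat\theta\ge r^{-2}$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $x$ range over $[-1,1]$ with the uniform law, let $\bar x\sim f$ be independent of $x$, and take $\Phi=\frac12\bar x^2(1,x^n)$. Since $n$ is odd, $H=v\diag(1,\frac1{2n+1})$, $\theta^\star=(1/v,0)$ and $\alpha=1/v$. Let $\nu=1/(n+1)$. The inequality $|X\T u|\le r\|u\|$ forces $|\bar x|\le r^\nu$ or $|u_1+u_2x^n|\le r^{n\nu}\|u\|$. So \eqref{eq:affine}, with $w=x^n$ and $\mu=1/n$, gives \eqref{eq:smallball}.

The largest admissible $\hat\alpha$ is $\hat\theta_1-|\hat\theta_2|$, where $\hat\theta$ is the almost surely unique solution of
\[
\sum_i\bar x_i^2\,(\hat\theta_1+\hat\theta_2x_i^n)\,(1,x_i^n)=\sum_i(1,x_i^n).
\]
The first coordinate gives $\hat\alpha\le n/\sum_i\bar x_i^2$, which is integrable because $n\ge3$ and $f\le1$. Also $\hat\theta_2\ne0$ almost surely, since $\hat\theta_2=0$ implies the null event $\sum_ix_i^n(1-n\bar x_i^2/\sum_j\bar x_j^2)=0$.

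Let $R=\max_i|x_i|$. Then $R^n$ is uniform on $[0,1]$ and independent of $(x_i/R,\bar x_i)_{i\le n}$. The pair $(U_1,U_2)=(\hat\theta_1,R^n\hat\theta_2)$ solves the same system with $x_i/R$ in place of $x_i$, so it is independent of $R$. Conditionally on this pair, the negative part of $\hat\alpha=U_1-|U_2|/R^n$ has infinite mean, and so does $|\hat\theta_2|$. Hence $\E\hat\alpha=-\infty$, and $\E\,\ell(\hat\theta)=\infty$ by \eqref{eq:risk}.
\end{proof}

\begin{proof}[Proof of (c)]
Let $\varepsilon>0$ be small. Take $\bar x=(z_1,z_2)$ with $z_j=S_jw_j$, where $w_j\sim f$, and $S_j$ equals $1$ with probability $\varepsilon^2$ and $\varepsilon$ otherwise. These four variables are independent. Set $\eta=\E z_j^2$ and $\omega^2=\operatorname{Var}(z_j^2)$. Then $\eta\asymp\omega^2\asymp\varepsilon^2$ as $\varepsilon\to0$, and $\eta\le2v\varepsilon^2\le S_j^2$.

For $\Phi=(z_1^2/2,\,z_2^2/2,\,z_1)$, we have $\|X\|_F^2=1+z_1^2+z_2^2$, $Y=(1,1,0)$, $H=\diag(\eta,\eta,1)$, $\theta^\star=(1/\eta,1/\eta,0)$ and $\alpha=1/\eta$. Moreover
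\[
\|X\T u\|^2=(u_1z_1+u_3)^2+(u_2z_2)^2,\qquad\|u\|_H^2=(\eta u_1^2+u_3^2)+\eta u_2^2 .
\]
One of the two groups in $\|u\|_H^2$ is at least half of the total. Applying \eqref{eq:affine} to the corresponding square, conditionally on $S_j$, gives \eqref{eq:smallball} with $\nu=1$ and an absolute constant $C$.

The noise is $\xi=(1-z_1^2/\eta,\,1-z_2^2/\eta,\,-z_1/\eta)$, so $\sigma^2=2\omega^2/\eta^2+1/\eta\asymp1/\eta$. The estimate $\hat\theta_1$ is the inverse of the empirical variance of $z_1$, and $\hat\theta_2$ is the inverse of the empirical second moment of $z_2$. The largest admissible $\hat\alpha$ is $\min(\hat\theta_1,\hat\theta_2)$. By the central limit theorem and the delta method, the variables $\sqrt n\,(\hat\theta_j-1/\eta)$, $j=1,2$, converge in law to independent $\mathcal N(0,\omega^2/\eta^4)$ variables. They are bounded in $L^2$ by \eqref{eq:D2}, so the expectation of their minimum converges as well:
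\[
\lim_{n\to\infty}\sqrt n\,(\alpha-\E\hat\alpha)=\frac{\omega}{\sqrt\pi\,\eta^2}\asymp\eta^{-3/2}\asymp\frac\sigma\eta .\qedhere
\]
\end{proof}

\end{document}
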